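\documentclass[manuscript,screen,nonacm]{acmart}
\usepackage{amsmath}
\usepackage[inline]{enumitem}
\AtEndPreamble{\theoremstyle{acmdefinition}\newtheorem{remark}[theorem]{Remark}}

\newcommand{\aut}{\mathcal{A}}
\newcommand{\win}{\mathcal{W}}
\newcommand{\game}{\mathcal{T}}
\newcommand{\pg}{\mathcal{G}}
\newcommand{\Pos}{\mathbb{N}_{>0}}
\newcommand{\Until}{\mathbin{\mathbf{U}}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\goal}{q_{\mathit{goal}}}
\newcommand{\wait}{q_{\mathit{wait}}}
\newcommand{\sink}{q_{\mathit{sink}}}
\newcommand{\nm}[1]{\mathsf{#1}}

\begin{document}

\title{Timed Games under Environmental Interference Are EXPTIME-Complete on a Fixed Two-Clock Arena}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Timed CLTLoc Games (TCGs), a controller commits to an action and the environment then decides which enabled transition fires.
Solving TCGs with reachability objectives is known to be EXPTIME-complete with two clocks, by a reduction in which the arena grows with the input.
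In this paper, we show that the problem is EXPTIME-complete on one fixed two-clock arena whose constants are $0$ and $1$.
The only input is a number $N$, written in binary, and the objective is to enter a goal location while one of the clocks equals $N$.

This follows from an exact representation theorem.
For every $c<1$ and every set $S$ of positive integers decidable in time $\mathcal{O}(2^{cn})$ on $n$-bit inputs, there is such an arena on which the controller wins precisely when $N\in S$.
Consequently, given an arena of this kind, it is undecidable whether some integer $N$ is winning.
It is essential that two clocks are compared with $N$.
If only one clock is compared with the varying integer constants, then, for every fixed arena and fixed CLTLoc formula, the winning values form an effectively Presburger-definable set, and the game is solvable in linear time.
\end{abstract}

\maketitle

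\section{Introduction}
\label{sec:intro}
Controller synthesis for real-time systems is commonly phrased as a game on a timed automaton~\cite{AD94}, in which one player stands for the controller and the other for whatever the controller cannot influence~\cite{MPS95}.
Manini, Rossi, and San Pietro~\cite{MRS26} recently proposed \emph{Timed CLTLoc Games} (TCGs) for situations in which the outcome of a command is settled only after the command has been issued.
In a TCG, the controller selects an action, the owner of the current location selects a delay, and the environment selects one of the transitions that are then enabled.
The objective is a formula of Constraint Linear Temporal Logic over clocks (CLTLoc)~\cite{BRS16}. It is kept apart from the arena, so that one arena can serve many specifications.
Manini et al.\ prove that solving reachability TCGs is EXPTIME-complete on arenas with at least two clocks~\cite[Section~5.4]{MRS26}.

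Their hardness proof builds new locations and new constants for every instance.
It therefore does not tell us what happens when a plant is modeled once and only a timing requirement changes.
For instance, consider a machine with two timers $x$ and $y$, either of which an operator may restart after a command.
Suppose that a job must be handed over when one of the timers shows exactly $N$ time units:
\begin{equation}
\label{eq:win}
\win_N := \Diamond\big(\goal \land (x=N \lor y=N)\big).
\end{equation}
A designer would like to test a given $N$ quickly or, better, to compute all values of $N$ that can be enforced.
One might expect a fixed plant to respond to large values of $N$ periodically.

We show that the winning values can instead form \emph{any} set of positive integers that is decidable in time $\mathcal{O}(N^c)$ for some $c<1$.
There is a two-clock arena on which the controller wins $\win_N$ exactly when $N$ is prime, and another on which the winning values form an EXPTIME-complete set.
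The cause is the interference itself.
If the clocks read $(m,0)$ and the controller waits $\delta$ time units, then the environment can be offered a choice between $(m+\delta,0)$ and $(0,\delta)$.
Thus, a single move verifies that $m$ is the difference of two numbers with prescribed properties.

\textbf{Related works.}
EXPTIME-hardness of timed games goes back to Henzinger and Kopke~\cite{HK99}.
The two-clock lower bounds of Jurdzi\'nski and Trivedi~\cite{JT07} and of Manini et al.~\cite{MRS26} start from countdown games~\cite{JSL08}.
The winning counter values of a fixed countdown game are ultimately periodic (see~\cite{JOS20}), so these reductions give no hardness when only the counter value varies.
Timed games with linear-time objectives are treated in~\cite{DM02,FLM14}.

When $N$ is regarded as unknown, the closest results concern parametric timed automata~\cite{AHV93}, which have no opponent.
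With integer parameters, reachability is decidable when one clock is compared with parameters, and undecidable for three such clocks and one parameter~\cite{AHV93,BBLS15}.
For two such clocks and one parameter, in discrete time, it is decidable~\cite{BO17} and EXPSPACE-complete~\cite{GH20}.
Tan and Wang~\cite{TW26} recently proved undecidability for two clocks and \emph{two} parameters. They use a fixed control graph, on which a given valuation can be checked in quasilinear time.
Our results show that, under interference, one parameter suffices for undecidability, and that checking a given value on a fixed arena is already EXPTIME-hard.

Our proof draws on equations over sets of numbers, also known as unary conjunctive grammars~\cite{Okh01}.
Je\.z~\cite{Jez08} showed that they define every set whose positional notation is regular.
Je\.z and Okhotin proved their emptiness problem undecidable~\cite{JO10}, constructed a fixed system with an EXPTIME-complete least solution~\cite{JO11}, and studied the variant over all integers~\cite{JO16}.
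Related equations appear in the analysis of timed pushdown automata~\cite{CL15}.
We use Je\.z's theorem, and we borrow from~\cite{JO11} the idea of encoding a tape in the digits of a number.
What we add is an embedding of such equations into two-clock games, together with a way of reading the digits of $N$. The latter lets us represent a set exactly, rather than through an encoding of its elements.

\textbf{Contributions.}
We establish the following results, for integer parameters written in binary:
(i)~every set decidable in time $\mathcal{O}(2^{cn})$ on $n$-bit inputs, with $c<1$, is the set of winning values of $\win_N$ on a two-clock arena with constants $0$ and $1$ (Theorem~\ref{thm:main});
(ii)~solving $\win_N$ is EXPTIME-complete on one such arena, which strengthens the theorem of~\cite{MRS26} (Corollary~\ref{cor:exptime});
(iii)~the existence of a winning value is undecidable for these arenas (Corollary~\ref{cor:undec}); and
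(iv)~if only one clock is compared with parameters, then the winning values are effectively Presburger-definable, for every CLTLoc formula and any number of further clocks (Theorem~\ref{thm:one}).
In particular, removing either disjunct from~\eqref{eq:win} makes the problem solvable in linear time on every fixed arena.

The rest of the paper proceeds as follows.
Section~\ref{sec:background} fixes the definitions.
Section~\ref{sec:solving} proves the upper bounds.
Section~\ref{sec:arith} shows how two clocks perform arithmetic on sets of numbers.
Section~\ref{sec:complexity} uses this arithmetic to prove the representation theorem and its consequences.
Section~\ref{sec:conclusion} lists some open questions.

\section{Theoretical Background}
\label{sec:background}
We adopt the model of~\cite{MRS26}.
Numbers in the input are written in binary, $\Pos$ is the set of positive integers, and $[i,j]$ is an interval of integers.
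A \emph{clock constraint} has the form $x\sim c$, where $x$ is a clock, $c\in\mathbb{N}$, and ${\sim}\in\{<,\le,=,\ge,>\}$.
A \emph{guard} is a conjunction of clock constraints.

\begin{definition}[Timed Arena]
A \emph{Timed Arena} $\aut$ consists of finite sets of actions, locations, and clocks, a set of initial locations, and a guard $\mathit{Inv}(q)$ for each location $q$, called its invariant.
It also has finitely many transitions $(q,a,\gamma,Y,q')$, each with an action $a$, a guard $\gamma$, and a set $Y$ of clocks to reset.
Every location belongs either to the controller or to the environment.
\end{definition}

A \emph{winning condition} is a formula generated by
\[
\varphi := q \mid x\sim c \mid \neg\varphi \mid \varphi\land\varphi \mid \bigcirc\varphi \mid \varphi\Until\varphi,
\]
where $q$ is a location, and $\Diamond\varphi$ abbreviates $\top\Until\varphi$.
Its clocks that do not belong to $\aut$ are \emph{external}.
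A \emph{reachability} condition has the form $\varphi\Until\psi$, with no temporal operator in $\varphi$ or $\psi$.
A TCG is a pair $\game=(\aut,\win)$ of an arena and a winning condition.

A \emph{configuration} $(q,v)$ consists of a location and a non-negative real value for every clock.
A transition $(q,a,\gamma,Y,q')$ is \emph{enabled after delay} $\delta\ge0$ if $v+\delta$ satisfies $\gamma$ and $\mathit{Inv}(q)$, and the valuation obtained from $v+\delta$ by resetting $Y$ satisfies $\mathit{Inv}(q')$.

\begin{definition}[Move]
\label{def:move}
A \emph{move} from $(q,v)$ has three stages.
\begin{enumerate}[label=(\roman*),nosep]
\item The controller picks a set of external clocks to be reset, and an action $a$ labeling some transition that is enabled after some delay.
\item The owner of $q$ picks a delay $\delta$ after which some transition labeled by $a$ is enabled.
\item The environment picks one such transition.
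\end{enumerate}
The delay then elapses, the transition fires, and the selected external clocks are reset.
\end{definition}

A play starts in an initial location with all clocks at zero.
The winning condition is evaluated, with the usual semantics of LTL, on the sequence formed by the initial configuration and the configurations reached after each move.
The controller \emph{wins} $\game$ if, from some initial location, it has a strategy all of whose plays satisfy $\win$.

Manini et al.\ assume that a move is always available and that the arena is \emph{strongly non-Zeno}, \emph{i.e.}, that along every cycle some clock is both reset and required to be at least $1$.
Our upper bounds need neither assumption; we count a blocked play as lost by the controller, and we give Zeno plays no special treatment.
Our lower bounds satisfy both assumptions, and hold for the following restricted class.

\begin{definition}[Elementary arena]
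An arena is \emph{elementary} if it has two clocks $x$ and $y$, one initial location, a distinguished location $\goal$, no environment locations, trivial invariants, and no constants other than $0$ and $1$, and if it is strongly non-Zeno and offers a move in every configuration.
\end{definition}

\begin{definition}[Template and spectrum]
A \emph{template} is a TCG in which parameters $p_1,\dots,p_k$ may replace constants, in the arena as well as in the winning condition.
A clock is \emph{parametric} if it is compared with some parameter.
The \emph{spectrum} of a template is the set of tuples $(N_1,\dots,N_k)\in\Pos^k$ for which the controller wins when each $p_i$ is replaced by $N_i$.
\end{definition}

\section{Solving Timed CLTLoc Games}
\label{sec:solving}
This section first reduces TCGs with arbitrary winning conditions to finite parity games (Section~\ref{subsec:parity}).
It then describes the spectra of templates with one parametric clock (Section~\ref{subsec:one}).

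\subsection{General Winning Conditions}
\label{subsec:parity}
The construction below is the usual product of regions with a deterministic automaton, as in~\cite{DM02,FLM14}. We spell it out because we need its structure.

Let $\game=(\aut,\win)$ be a TCG, and let $\theta$ be one plus the number of temporal operators in $\win$.
Regard the locations and the clock constraints of $\win$ as atomic propositions.
The resulting LTL formula has a B\"uchi automaton with $2^{\mathcal{O}(\theta)}$ states~\cite{VW94}.
Hence, it has a deterministic parity automaton $\mathcal{D}$ with $2^{2^{\mathcal{O}(\theta)}}$ states and $2^{\mathcal{O}(\theta)}$ priorities~\cite{Pit07}.

For each clock, external or not, choose a bound that is at least the largest constant compared with it in $\game$, and consider the clock regions for these bounds~\cite{AD94}.
Valuations in the same region satisfy the same constraints, lie in the same region after a reset, and reach the same regions by letting time pass.

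The parity game $\pg_\game$ has a \emph{main vertex} $(q,R,d)$ for every location $q$, region $R$, and state $d$ of $\mathcal{D}$.
Here $d$ is the state reached after reading the propositions of $(q,R)$, and it gives the vertex its priority.
The three stages of a move become three edges, through auxiliary vertices that record the choices made so far and have the least significant priority.
In stage~(ii), the owner of $q$ picks the region reached by the delay.
A main vertex with no available move is losing for the controller.

\begin{proposition}
\label{prop:parity}
The controller wins $\game$ if, and only if, it wins $\pg_\game$ from the main vertex of some initial configuration.
Hence, $\game$ is solvable in time $2^{\mathrm{poly}(|\game|)\cdot 2^{\mathcal{O}(\theta)}}$.
For a fixed template, the time is polynomial in the largest parameter value.
\end{proposition}

\begin{proof}
By the three properties of regions, every concrete choice determines an edge of $\pg_\game$, and every edge can be realized from every valuation in the current region.
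Corresponding plays visit the same propositions.
Thus, either player can follow in $\game$ a winning strategy of $\pg_\game$, and the first claim follows from the determinacy of parity games.

A parity game with $V$ vertices and $h$ priorities is solvable in time $V^{\mathcal{O}(h)}$~\cite{Zie98}.
There are $2^{\mathrm{poly}(|\game|)}$ regions, which gives the second claim.
For a fixed template, $\mathcal{D}$ is fixed and the number of regions is polynomial in the largest constant.
\end{proof}

\subsection{Templates with One Parametric Clock}
\label{subsec:one}
With one parametric clock, the game $\pg_\game$ is laid out along a line, and so a finite word automaton can solve it.
Word automata have served a similar purpose for one-player parametric reachability~\cite{BQS19}.

\begin{theorem}
\label{thm:one}
Consider a template with at most one parametric clock, any number of other clocks, and any winning condition.
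Its spectrum is defined by a Boolean combination of constraints
\[
p_i\le c,\qquad p_i-p_j\le c,\qquad p_i\equiv c \pmod e,
\]
with integers $c$ and $e\ge1$, which can be computed from the template.
In particular, for a fixed template, the winner can be determined in time linear in the length of the parameter values.
\end{theorem}

\begin{proof}
We may assume that there is a parametric clock $z$.
Let $K$ be the largest ordinary constant of the template, or $0$ if there is none.
Given values $N_1,\dots,N_k$, let $M=\max(K,N_1,\dots,N_k)$.
Let $w$ be the word with positions $0,\dots,M$ whose letter at position $i$ is the set $\{j\mid N_j=i\}$.
Construct $\pg_\game$ with the bound $M$ for $z$ and the bound $K$ for every other clock.

A region is then a pair $(i,r)$, where $i=\min(\lfloor z\rfloor,M)$.
The component $r$ records which clocks exceed their bounds.
For the remaining clocks, it records the order of the fractional parts, which of these are zero, and the integral parts other than that of $z$.
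Neither the range of $r$ nor the automaton $\mathcal{D}$ depends on the parameter values.
Hence, the vertices form a subset of $[0,M]\times F$ for a fixed finite set $F$, and their owners and priorities depend only on the second component.

We claim that $\pg_\game$ is definable in $w$ by formulae of monadic second-order logic (MSO) that depend only on the template.
A set of vertices is represented by $|F|$ sets of positions.
The truth of a constraint in $(i,r)$ depends only on $r$ and on how $i$ compares with a marked position or with a constant.
Whether $(i,r)$ is a region, and what its immediate time successor is, depend only on $r$ and on whether $i=M$; the successor has first component $i$ or $i+1$.
A reset changes $r$ in a fixed way, and either keeps $i$ or sets it to $0$.
All these relations are first-order definable.
Reachability by a delay is the reflexive and transitive closure of the successor relation, so it is MSO-definable.
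This proves the claim.

For a fixed number of priorities, the winning region of a parity game is defined by a fixed nesting of least and greatest fixed points, and therefore in MSO~\cite{EJ91,Wal02}.
By Proposition~\ref{prop:parity} and B\"uchi's theorem~\cite{Buc60}, we can thus compute a deterministic finite automaton that accepts $w$ if, and only if, the controller wins.

Choose $e\ge1$ such that $e$ and $2e$ repetitions of the letter $\varnothing$ induce the same map on its states.
The effect of at least $e$ repetitions then depends only on their number modulo $e$.
Consequently, acceptance of $w$ is determined by the order of $0,K,N_1,\dots,N_k$, by their differences up to the threshold $e+1$, and by their residues modulo $e$.
These data take finitely many values, each described by constraints of the stated form.
Each constraint can be evaluated in linear time.
\end{proof}

\section{Encoding Arithmetic in Timed Arenas}
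\label{sec:arith}
This section introduces systems of rules over sets of numbers (Section~\ref{subsec:systems}) and turns the systems without addition into elementary arenas (Section~\ref{subsec:embedding}).
It then shows how to remove addition (Section~\ref{subsec:addition}).

\subsection{Systems of Rules}
\label{subsec:systems}
For $A,B\subseteq\Pos$, let
\[
A+B=\{m+m'\mid m\in A,\ m'\in B\},\qquad
A-B=\{m-m'\mid m\in A,\ m'\in B,\ m>m'\}.
\]
Notice that $A-B$ denotes a set of differences, not the removal of $B$ from $A$.

\begin{definition}[System]
A \emph{system} $\Sigma$ has finitely many variables, one of which is the \emph{output} $O$, and finitely many rules of the forms
\[
X\leftarrow\{1\},\qquad X\leftarrow\{N\},\qquad X\leftarrow Y\cap Z,\qquad X\leftarrow Y+Z,\qquad X\leftarrow Y-Z.
\]
For a given $N\in\Pos$, the values $\sem{X}\subseteq\Pos$ are the least sets such that the left-hand side of every rule contains its right-hand side.
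The system \emph{accepts} $N$ if $\sem{O}\neq\varnothing$.
It is \emph{subtractive} if no rule uses $+$.
\end{definition}

Equivalently, $m\in\sem{X}$ holds if it has a finite derivation tree built from the rules.
A derivation is \emph{within} $B$ if all of its numbers are at most $B$, and $\Sigma$ accepts $N$ \emph{within} $B$ if some element of $\sem{O}$ has such a derivation.
We freely use nested expressions and finite unions, which abbreviate fresh variables and multiple rules.

\begin{example}
The rules $X\leftarrow\{N\}$, $X\leftarrow(X-\{1\})-\{1\}$, and $O\leftarrow X\cap\{1\}$ accept the odd numbers.
The expression $\{N\}-((\{N\}-A)-B)$ denotes the elements of $A+B$ that are smaller than $N$.
Thus, subtraction can imitate addition below $N$.
\end{example}

A set of positive integers is \emph{$b$-automatic} if the base-$b$ notations of its elements form a regular language.
Je\.z~\cite{Jez08} proved that $\{a^m\mid m\in A\}$ is generated by a conjunctive grammar whenever $A$ is $b$-automatic.
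Putting the grammar in binary normal form~\cite{Okh01} gives the following statement.

\begin{proposition}[Je\.z]
\label{prop:jez}
For every $b\ge2$, every $b$-automatic set is the value of a variable in a system whose rules use only $\{1\}$, $\cap$, and $+$.
\end{proposition}

In such a system, every derivation of $m$ is within $m$.
We may therefore use automatic sets as constants without affecting the bounds on derivations.

\subsection{From Subtractive Systems to Timed Arenas}
\label{subsec:embedding}
Informally, the controller claims that the value of one clock belongs to a certain set, while the other clock is zero.
The next move justifies the claim, and the environment decides which premise of the justification is examined.

\begin{lemma}
\label{lem:arena}
From a subtractive system $\Sigma$, one can compute an elementary arena $\aut$ such that, for every $N\in\Pos$, the controller wins $(\aut,\win_N)$ if, and only if, $\Sigma$ accepts $N$.
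\end{lemma}

\begin{proof}
Call the right-hand sides $\{1\}$, $\{N\}$, and $Y-Z$ that occur in $\Sigma$ its \emph{atoms}, and let $\sem{\alpha}$ be the value of an atom $\alpha$.
Given a nonempty set $I$ of atoms, mark the left-hand sides of the rules whose right-hand side is in $I$.
Then, repeatedly mark $X$ whenever there is a rule $X\leftarrow Y\cap Z$ with $Y$ and $Z$ marked.
We say that $I$ \emph{supports} the variables marked in this way; this does not depend on $N$.
Following the intersection rules from the root of a derivation until atoms are reached shows that
\begin{equation}
\label{eq:support}
\sem{X}=\bigcup_{I\text{ supports }X}\ \bigcap_{\alpha\in I}\sem{\alpha}.
\end{equation}
The derivations for the atoms obtained in this way are subtrees of the derivation for $X$.

For $u\in\{x,y\}$, let $\bar u$ be the other clock.
The arena has the initial location $q_0$, the locations $\wait$, $\goal$, and $\sink$, and a location $(\alpha,u)$ for every atom $\alpha$ and clock $u$.
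Its transitions are listed below.
In the first row, $I$ ranges over the sets supporting $O$.
In the next two rows, $I$ and $J$ range over the sets supporting $Y$ and $Z$, respectively.
\[
\begin{array}{lllll}
\text{source}&\text{action}&\text{guard}&\text{reset}&\text{target}\\ \hline
q_0 & a_I & x\ge1 & y & (\beta,x),\text{ for each }\beta\in I\\
(Y-Z,u) & a_{I,J} & \bar u\ge1 & \bar u & (\beta,u),\text{ for each }\beta\in I\\
(Y-Z,u) & a_{I,J} & \bar u\ge1 & u & (\beta,\bar u),\text{ for each }\beta\in J\\
(\{N\},u) & a & \bar u=0 & \text{none} & \goal\\
(\{1\},u) & a & \bar u=0\land u=1 & \text{none} & \wait\\
\wait & a & \top & \text{none} & \goal\\
\text{any location} & \mathit{quit} & x\ge1 & x & \sink
\end{array}
\]
Notice that $\{N\}$ is only part of the name of a location, so the arena does not depend on $N$.
The action $\mathit{quit}$ is always available.
Apart from the loop on $\sink$, which resets $x$ and requires $x\ge1$, every cycle stays among the locations $(Y-Z,u)$.
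It enters such a location by resetting $\bar u$ and leaves it under the guard $\bar u\ge1$.
Hence, the arena is elementary.

For a real $m\ge1$, let $\langle\alpha,u,m\rangle$ be the configuration in location $(\alpha,u)$ with $u=m$ and $\bar u=0$.
Call it \emph{true} if $m\in\sem{\alpha}$, and \emph{false} otherwise.
From $\langle Y-Z,u,m\rangle$, the action $a_{I,J}$ with a delay $\delta\ge1$ lets the environment choose among
\begin{equation}
\label{eq:successors}
\langle\beta,u,m+\delta\rangle\quad(\beta\in I)
\qquad\text{and}\qquad
\langle\beta,\bar u,\delta\rangle\quad(\beta\in J).
\end{equation}

\emph{The controller wins from every true configuration.}
We use induction on the height of a derivation.
From $\langle\{N\},u,N\rangle$, it enters $\goal$ with zero delay.
From $\langle\{1\},u,1\rangle$, it enters $\wait$ with zero delay, and then enters $\goal$ after $N-1$ time units.
Finally, let $m=m_1-m_2$ with $m_1\in\sem{Y}$ and $m_2\in\sem{Z}$.
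The controller takes $I$ and $J$ from~\eqref{eq:support} and chooses $\delta=m_2$.
All configurations in~\eqref{eq:successors} are then true, with lower derivations.

\emph{The controller cannot win from a false configuration.}
Playing $\mathit{quit}$ before the objective is met loses, so we disregard this action.
From a false $\langle\{1\},u,m\rangle$, no other action is available.
From a false $\langle\{N\},u,m\rangle$, the location $\goal$ is entered with clock values $m$ and $0$, both different from $N$, and it is never entered again.
From a false $\langle Y-Z,u,m\rangle$, at least one configuration in~\eqref{eq:successors} is false.
Indeed, otherwise~\eqref{eq:support} gives $m+\delta\in\sem{Y}$ and $\delta\in\sem{Z}$, whence $m\in\sem{Y-Z}$.
By always choosing a false successor, the environment prevents the objective from being met.

From $q_0$, the action $a_I$ with a delay $m\ge1$ leads to the configurations $\langle\beta,x,m\rangle$ with $\beta\in I$.
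By~\eqref{eq:support}, the controller can make all of them true if, and only if, $\sem{O}\neq\varnothing$.
\end{proof}

The winning strategies above use only integer delays, so the lemma holds in discrete time as well.

\subsection{Eliminating Addition}
\label{subsec:addition}
A subtractive system never produces a number above $N$.
Nevertheless, it can handle numbers up to a constant multiple of $N$, by keeping a bounded quotient in the name of a variable.

\begin{lemma}
\label{lem:addition}
Let $\Sigma$ be a system, let $S\subseteq\Pos$, and let $C,N_0\in\Pos$.
Suppose that, for every $N>N_0$, the system accepts $N$ within $CN$ if $N\in S$, and does not accept $N$ if $N\notin S$.
Then, some subtractive system accepts exactly the elements of $S$.
It can be computed from $\Sigma$, $C$, $N_0$, and $S\cap[1,\max(N_0,3)]$.
\end{lemma}

\begin{proof}
We may assume $N_0\ge3$.
Let $N>N_0$ and $K=N-2$, so that $K\ge2$ and $2CK\ge CN$.
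For $A\subseteq[1,K]$, define
\[
\overline{A}=(\{N\}-\{1\})-A=\{K+1-r\mid r\in A\},
\qquad
A^{+}=\{N\}-\overline{A}=\{r+1\mid r\in A\}.
\]
For $A,B\subseteq[1,K]$, with $r$ ranging over $A$ and $r'$ over $B$, substitution gives
\begin{align*}
A-B&=\{r-r'\mid r>r'\}, &
\overline{B^{+}-A}&=\{r-r'+K\mid r\le r'\},\\
\overline{\overline{A}-B}&=\{r+r'\mid r+r'\le K\}, &
A^{+}-\overline{B}&=\{r+r'-K\mid r+r'>K\}.
\end{align*}
These four sets lie in $[1,K]$, and their expressions use only subtraction.

Every number in $[1,2CK]$ has a unique form $jK+r$ with $0\le j<2C$ and $1\le r\le K$.
Replace each variable $X$ by $X_0,\dots,X_{2C-1}$, and each rule as follows, for all indices $i$ and $j$.
Rules whose left-hand index is outside $[0,2C-1]$ are omitted.
\[
\begin{array}{lcl}
X\leftarrow\{1\} &\text{becomes}& X_0\leftarrow\{1\},\\[2pt]
X\leftarrow\{N\} &\text{becomes}& X_1\leftarrow\{1\}^{+},\\[2pt]
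X\leftarrow Y\cap Z &\text{becomes}& X_j\leftarrow Y_j\cap Z_j,\\[2pt]
X\leftarrow Y-Z &\text{becomes}& X_{i-j}\leftarrow Y_i-Z_j\quad\text{and}\quad X_{i-j-1}\leftarrow\overline{Z_j^{+}-Y_i},\\[2pt]
X\leftarrow Y+Z &\text{becomes}& X_{i+j}\leftarrow\overline{\overline{Y_i}-Z_j}\quad\text{and}\quad X_{i+j+1}\leftarrow Y_i^{+}-\overline{Z_j}.
\end{array}
\]
The second row is correct because $N=K+2$.
The last two rows cover subtraction without and with a borrow, and addition without and with a carry.
By induction on derivations, in both directions, $\sem{X_j}$ consists of those $r\in[1,K]$ for which $jK+r\in\sem{X}$ has a derivation within $2CK$.
Hence, for $N>N_0$, some $\sem{O_j}$ is nonempty if, and only if, $N\in S$.

It remains to correct the values $N\le N_0$.
Add the rules $U_0\leftarrow\{N\}$ and $U_{i+1}\leftarrow U_i-\{1\}$ for $i<N_0$.
Then, $\sem{U_i}$ is $\{N-i\}$ if $N>i$, and is empty otherwise.
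For an expression $E$, let $E^{\downarrow}$ be a variable with the rules $E^{\downarrow}\leftarrow E$ and $E^{\downarrow}\leftarrow E^{\downarrow}-\{1\}$.
Its value contains $1$ if that of $E$ is nonempty, and is empty otherwise.
The new output $O'$ has the rules
\[
O'\leftarrow\Big(\bigcup_j O_j\Big)^{\downarrow}\cap U_{N_0}^{\downarrow}
\qquad\text{and}\qquad
O'\leftarrow U_{i-1}\cap\{1\}\quad\text{for every } i\in S\cap[1,N_0].
\]
The first rule contributes exactly when $N>N_0$ and $N\in S$, and the rule for $i$ exactly when $N=i$.
\end{proof}

\section{Computational Complexity of Solving Timed CLTLoc Games on a Fixed Arena}
\label{sec:complexity}
A clock value of order $N$ holds only about as many bits as $N$ itself.
This section first fits a computation into that amount of memory (Section~\ref{subsec:memory}).
It then shows how a system reads the digits of $N$ (Section~\ref{subsec:digits}) and carries out the computation (Section~\ref{subsec:simulation}).
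The main theorem follows in Section~\ref{subsec:main}.

Throughout, $n$ is the number of bits of $N$, and time bounds refer to deterministic multitape Turing machines.

\subsection{Trading Time for Alternating Space}
\label{subsec:memory}
Time $T$ can be simulated in alternating space $\mathcal{O}(\log T)$~\cite{CKS81}.
We need the number of bits to be close to $\log_2 T$, so we cannot store a time and a tape position side by side.
We use the principle behind the simulations of Hennie and Stearns~\cite{HS66} and of Pippenger and Fischer~\cite{PF79}: cells far from the head need attention only rarely.

\begin{lemma}
\label{lem:space}
Let $0<c<c'$, with $c'$ rational, and let $S\subseteq\Pos$ be decidable in time $\mathcal{O}(2^{cn})$.
There is an alternating Turing machine that, for all sufficiently large $N$, accepts $N$ if, and only if, $N\in S$.
It has a read-only input tape, a binary \emph{main} tape of $\mu=\lceil c'n\rceil$ cells, and an \emph{auxiliary} tape of $\mathcal{O}(\log n)$ cells.
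\end{lemma}

\begin{proof}
Take a machine deciding $S$ whose tapes are one-way infinite, whose heads start on cell $0$, and whose configuration stays unchanged after it halts.
For large $n$, it halts in fewer than $2^{\mu}$ steps.
Let $h_j(t)$ be the position of head $j$ at time $t$.
For an integer $o$, let $\kappa(o)$ be the least $k\ge0$ such that $|o|<2^{k+3}$.
For $0\le t<2^{\mu}$, we consider three kinds of \emph{queries}:
\begin{itemize}[nosep]
\item $\nm{Head}(j,t,i)$ asks for bit $i$ of $h_j(t)$, where $i\le\mu+4$;
\item $\nm{Cell}(j,t,o)$ asks for the symbol in cell $h_j(t)+o$ of tape $j$ at time $t$; it is allowed only if $0\le h_j(t)+o<2^{\mu}$ and $2^{\kappa(o)}$ divides $t$;
\item $\nm{Snap}(t)$ asks for the state and the scanned symbols at time $t$.
\end{itemize}
Each answer has constant size.
The alternating machine verifies a claimed answer to a query, and may \emph{consult} other queries to do so.
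To consult a query, it guesses the answer and branches universally.
One branch abandons the current task and verifies the guess, while the other continues with the guess.
A branch that would exceed the space bounds rejects.
The machine starts by consulting $\nm{Snap}(2^{\mu}-1)$, and accepts if the state in the answer is accepting.

\emph{Answering the queries.}
At $t=0$, the answers are read from the initial configuration.
Let $t>0$.
For $\nm{Snap}(t)$, consult $\nm{Snap}(t-1)$ to obtain the state and $\nm{Cell}(j,t,0)$ to obtain the symbols.
For $\nm{Head}(j,t,i)$, consult $\nm{Snap}(t-1)$ to obtain the movement of the head.
Then consult bits $0,\dots,i$ of $h_j(t-1)$ in turn, keeping track of the carry or borrow.

For $\nm{Cell}(j,t,o)$, let $k=\kappa(o)$.
We choose $t'<t$ and put $o'=o+h_j(t)-h_j(t')$, so that $o'$ refers to the same cell at time $t'$.
\begin{itemize}[nosep]
\item \emph{Case 1: $|o|<4$.}
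Let $t'=t-1$. Then $|o'|\le4$, and so $k=\kappa(o')=0$.
If $o'=0$, the answer is the symbol just written, which is obtained from $\nm{Snap}(t-1)$.
Otherwise, it is the answer to $\nm{Cell}(j,t',o')$.
\item \emph{Case 2: $|o|\ge4$.}
Then $2^{k+2}\le|o|<2^{k+3}$.
Let $t'$ be the largest multiple of $2^{k+1}$ that is smaller than $t$.
Since $2^k$ divides $t$, we have $t-t'\in\{2^k,2^{k+1}\}$.
In particular, $t-t'<|o|$, so the head does not visit the cell between times $t'$ and $t$.
Moreover, $|o'|<2^{k+4}$, which gives $\kappa(o')\le k+1$.
Thus, $\nm{Cell}(j,t',o')$ is allowed and has the same answer.
\end{itemize}

\emph{Storing the queries.}
For $\nm{Head}$ and $\nm{Snap}$, the main tape holds $t$.
For $\nm{Cell}$, the $k$ lowest bits of $t$ are zero, and their cells hold the $k$ lowest bits of the residue $o\bmod 2^{k+5}$ instead.
The five remaining bits of the residue, the number $k$, and all indices are on the auxiliary tape.
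Since $|o|,|o'|<2^{k+4}$, both offsets are determined by their residues.

The machine overwrites $o$ with $o'$ in place, starting from the lowest bit.
It consults bits $0,\dots,k+4$ of $h_j(t)$ and $h_j(t')$ as it goes, and keeps a bounded carry.
A branch that verifies one of these bits recovers $t$ by clearing the $k$ lowest cells, and recovers $t'$ by then subtracting $2^k$ or $2^{k+1}$.
After the update, the machine replaces $t$ by $t'$ and moves the boundary between the two fields from $k$ to $k'=\kappa(o')$.
If $k'\le k$, it saves five bits of the offset and clears the freed cells.
If $k'=k+1$, it uses the cell of bit $k$ of $t'$, which is zero.
No step needs more than $\mathcal{O}(\log n)$ auxiliary cells.

\emph{Correctness.}
Order the queries by time and, at equal times, by $\nm{Head}<\nm{Cell}<\nm{Snap}$.
As long as its guesses are correct, the verification of an allowed query consults only smaller allowed queries and respects the space bounds.
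By induction, a first wrong guess is rejected on the branch that verifies it, while correct guesses yield the correct answer.
Hence, a claimed answer is accepted if, and only if, it is correct.
\end{proof}

We now pack the three tapes into one.
Let $b=2^s$, with $s\ge4$, and let $g=b/8$.
Write $N=\sum_{i<\ell}d_ib^i$ in base $b$, with $d_{\ell-1}\neq0$.
Then $\ell=\lceil n/s\rceil$ and $b^{\ell}\le bN$.

\begin{definition}[Digit machine]
A \emph{digit machine} in base $b$ has finitely many states and a single tape with cells $0,1,\dots$.
Cell $i$ holds a work symbol in $[0,g-1]$, initially $0$.
It also shows a read-only symbol, which is $d_i$ if $i<\ell$ and $\#$ otherwise.
The head starts on cell $0$, in state $q_{\mathit{init}}$.

An \emph{instruction} consists of a state, a read-only symbol, a work symbol, and a possibly empty set of \emph{continuations}.
Each continuation specifies a new state, a symbol to write, and a step to the left or to the right.
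Inductively, a configuration is \emph{accepted} if it matches an instruction all of whose continuations lead to accepted configurations.
A step to the left of cell $0$ leads to no configuration.
The machine accepts $N$ if its initial configuration is accepted.
\end{definition}

\begin{lemma}
\label{lem:digitmachine}
For every $0<c<1$, there is a base $b=2^s$ with the following property.
If $S$ is decidable in time $\mathcal{O}(2^{cn})$, then some digit machine in base $b$, for all sufficiently large $N$, stays on cells $0,\dots,\ell$ and accepts $N$ if, and only if, $N\in S$.
\end{lemma}

\begin{proof}
Choose a rational $c'$ and an integer $s$ such that $c<c'<1-8/s$, and apply Lemma~\ref{lem:space}.
A work symbol has $s-3$ bits.
We use one bit to mark cell $0$ and three bits to mark the cells holding the three simulated heads.
One more bit holds the auxiliary tape, encoded in binary, and the remaining $s-8$ bits hold the main tape.
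The offsets of the heads inside their cells are kept in the state.

For large $n$, both work tapes fit on cells $0,\dots,\ell-1$, because $(s-8)\ell\ge(1-8/s)n$ and $\ell\ge n/s$.
Each step is simulated by sweeps between cell $0$ and the first $\#$.
Existential branching corresponds to several instructions, and universal branching to several continuations.
\end{proof}

\subsection{Reading the Digits of the Parameter}
\label{subsec:digits}
Let $P=\{b^i\mid i\ge0\}$.
For a constant $e\ge1$, the set $eP=\{eb^i\mid i\ge0\}$ is $b$-automatic.
We will use the following fact, valid for $2\le e\le b$:
\begin{equation}
\label{eq:align}
b^i+(e-1)b^j\in eP\quad\text{if, and only if,}\quad i=j.
\end{equation}
Indeed, for $i\neq j$ the sum has two nonzero digits, whereas every element of $eP$ has one.

Informally, the next proof encloses $N$ between two consecutive odd multiples of $b^i$.
Their difference reveals $i$, while their last nonzero digits almost determine $d_i$ and $d_{i+1}$.

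\begin{lemma}
\label{lem:digits}
There is a system with variables $D_0,\dots,D_{b-1},D_{\#}$ such that, for every $N\ge2$,
\[
\sem{D_d}=\{b^i\mid i<\ell,\ d_i=d\},\qquad \sem{D_{\#}}=\{b^i\mid i\ge\ell\}.
\]
The elements $b^i$ with $i\le\ell$ have derivations within $bN$.
\end{lemma}

\begin{proof}
The rules
\[
\nm{Le}\leftarrow\{N\}\cup(\nm{Le}-\{1\}),\qquad
\nm{Gt}\leftarrow(\{N\}\cup\nm{Gt})+\{1\}
\]
define the positive integers that are at most $N$ and those that exceed $N$, respectively.
Thus, $D_{\#}\leftarrow P\cap\nm{Gt}$ is as required.

For an odd residue $r$ modulo $b^2$, let $L_r=\{ub^i\mid u\ge1,\ u\equiv r \pmod{b^2},\ i\ge0\}$.
This set is $b$-automatic.
Add the rules
\[
Z_r\leftarrow 2P\cap\big((L_{r+2}\cap\nm{Gt})-(L_r\cap\nm{Le})\big),
\qquad
F_r\leftarrow P\cap(Z_r-P).
\]
We claim that
\begin{equation}
\label{eq:F}
\sem{F_r}=\big\{b^i\ \big|\ i<\ell\text{ and }\lfloor N/b^i\rfloor\equiv r\text{ or }r+1\pmod{b^2}\big\}.
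\end{equation}
By~\eqref{eq:align} with $e=2$, we have $b^i\in\sem{F_r}$ if, and only if, $2b^i\in\sem{Z_r}$.
Suppose that $2b^i=u'b^{j'}-ub^j$, where $ub^j\le N<u'b^{j'}$, $u\equiv r$, and $u'\equiv r+2$ modulo $b^2$.
Both $u$ and $u'$ are odd.
If $j\neq j'$, then the exponent of $2$ in the difference is $s\min(j,j')$, which differs from $si+1$.
Hence, $j=j'$.
Since $u'-u\equiv2\pmod{b^2}$, that exponent is $sj+1$, and so $i=j$ and $u'=u+2$.
It follows that $\lfloor N/b^i\rfloor\in\{u,u+1\}$ and $i<\ell$.

Conversely, let $b^i$ belong to the right-hand side of~\eqref{eq:F}, and let $u$ be the largest odd number not exceeding $N/b^i$.
Then $u\equiv r\pmod{b^2}$, and $ub^i\le N<(u+2)b^i\le3N$.
These two multiples of $b^i$ witness $2b^i\in\sem{Z_r}$, which proves~\eqref{eq:F}.

Finally, let $A_d=\{m\ge1\mid m+1\equiv d\pmod b\}$, and add the rules
\begin{align*}
D_d&\leftarrow\{1\}\cap(\{N\}-A_d),\\
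D_{d'}&\leftarrow P\cap\nm{Le}\cap\big((D_d\cap F_r)+(b-1)P\big)
\qquad\text{whenever } d'b+d\equiv r\text{ or }r+1\pmod{b^2}.
\end{align*}
The first rule places $b^0$ in $D_d$ exactly for $d=d_0$.
By~\eqref{eq:align} with $e=b$, the second rule derives $b^{i+1}$ from $b^i\in\sem{D_d}\cap\sem{F_r}$, provided that $i+1<\ell$.
Suppose inductively that $d=d_i$.
Then, both $d'b+d_i$ and $d_{i+1}b+d_i$ are congruent to $r$ or $r+1$ modulo $b^2$, and they have the same parity.
Hence, $d'=d_{i+1}$.
Conversely, the rule with $d=d_i$, $d'=d_{i+1}$, and the appropriate $r$ does derive $b^{i+1}$.

The derivations described above use no number larger than $\max(3N,b^{\ell})\le bN$.
\end{proof}

\subsection{Simulating a Digit Machine}
\label{subsec:simulation}
Consider a tape with work symbols $\gamma_0,\gamma_1,\dots$, almost all zero, and with the head on cell $h$.
Its \emph{code} is the number $gb^h+\sum_i\gamma_ib^i$.
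Thus, the head is on the only digit that is at least $g$.
We use the following $b$-automatic sets:
\begin{itemize}[nosep]
\item $\nm{Conf}$, the set of all codes, and $\nm{Conf}_\gamma$, the set of codes whose digit under the head is $g+\gamma$;
\item $\nm{Low}$, the positive numbers whose digits are all smaller than $g$;
\item $\nm{Mid}$, the numbers with two adjacent digits equal to $3g$ and all other digits smaller than $g$.
\end{itemize}

\begin{lemma}
\label{lem:simulation}
From a digit machine, one can compute a system that accepts the same numbers $N\ge2$.
If the machine accepts $N$ and stays on cells $0,\dots,\ell$, then the system accepts $N$ within $b^2N$.
\end{lemma}

\begin{proof}
We extend the system of Lemma~\ref{lem:digits}.
For every read-only symbol $d$, including $\#$, add
\[
G_d\leftarrow gP\cap(D_d+(g-1)P),\qquad H_d\leftarrow G_d\cup(G_d+\nm{Low}).
\]
By~\eqref{eq:align}, $\sem{G_d}=\{gb^i\mid b^i\in\sem{D_d}\}$.
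Hence, $\sem{H_d}$ is the set of codes whose head is on a cell showing $d$.

A \emph{window} is a pair $\omega=(\alpha,\beta)$ of digits smaller than $2g$, exactly one of which is at least $g$.
A code \emph{has $\omega$ at $j$} if its digits at positions $j$ and $j+1$ are $\alpha$ and $\beta$.
Put $t_\omega=(3g-\alpha)+(3g-\beta)b$.
We claim that, for every code $w$ and every $j\ge0$,
\begin{equation}
\label{eq:window}
w+t_\omega b^j\in\nm{Mid}\quad\text{if, and only if,}\quad w\text{ has }\omega\text{ at }j.
\end{equation}
The two digits of $t_\omega$ lie in $[g+1,3g]$, and the digits of $w$ are smaller than $2g$.
As $b=8g$, the addition produces no carry, and the digits of the sum at $j$ and $j+1$ exceed $g$.
If the sum is in $\nm{Mid}$, then both digits equal $3g$, so $w$ has $\omega$ at $j$.
Conversely, if $w$ has $\omega$ at $j$, then both digits of the sum equal $3g$, and all other digits are smaller than $g$ because the head is inside the window.
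This proves~\eqref{eq:window}.

For windows $\omega$ and $\omega'$ and a set $X$ of codes, define
\[
\nm{Pre}_{\omega,\omega'}(X)=\nm{Conf}\cap\Big(\big(\nm{Mid}\cap(X+t_{\omega'}P)\big)-t_\omega P\Big).
\]
A code $w$ belongs to this set exactly when $w+t_\omega b^j=w'+t_{\omega'}b^{j'}\in\nm{Mid}$ for some $w'\in X$ and some $j,j'$.
The position of the digits $3g$ forces $j=j'$.
By~\eqref{eq:window}, the condition therefore says that replacing an occurrence of $\omega$ in $w$ by $\omega'$ gives an element of $X$.

Introduce a variable $X_q$ for every state $q$.
Consider an instruction for state $q$, read-only symbol $d$, and work symbol $\gamma$.
For a continuation $f$ that enters $q'$ and writes $\gamma'$, let
\[
E_f=
\begin{cases}
\bigcup_{0\le\eta<g}\nm{Pre}_{(g+\gamma,\eta),(\gamma',g+\eta)}(X_{q'}) & \text{if $f$ moves right,}\\[4pt]
\bigcup_{0\le\eta<g}\nm{Pre}_{(\eta,g+\gamma),(g+\eta,\gamma')}(X_{q'}) & \text{if $f$ moves left.}
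\end{cases}
\]
The instruction contributes the rule $X_q\leftarrow H_d\cap\nm{Conf}_\gamma\cap\bigcap_f E_f$, where the last term is omitted if there are no continuations.
These rules restate the inductive definition of acceptance.
Hence, $\sem{X_q}$ is the set of codes that are accepted in state $q$.
The initial tape has code $g$, so the output rule is $O\leftarrow X_{q_{\mathit{init}}}\cap\{g\}$.

If an accepting computation stays on cells $0,\dots,\ell$, then all codes and all elements of $\nm{Mid}$ in the corresponding derivation are smaller than $b^{\ell+1}\le b^2N$.
The same holds for their summands.
Lemma~\ref{lem:digits} and Proposition~\ref{prop:jez} bound the remaining parts of the derivation.
\end{proof}

\subsection{Spectra of Reachability Timed CLTLoc Games}
\label{subsec:main}
We can now assemble the main result.
Recall that $\win_N=\Diamond(\goal\land(x=N\lor y=N))$.

\begin{theorem}
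\label{thm:main}
Let $0<c<1$, and let $S\subseteq\Pos$ be decidable in time $\mathcal{O}(2^{cn})$ on $n$-bit inputs.
There is an elementary arena $\aut_S$ such that, for every $N\in\Pos$,
\[
\text{the controller wins }(\aut_S,\win_N)\quad\text{if, and only if,}\quad N\in S.
\]
For fixed $c$, the arena can be computed from a machine deciding $S$ and the constant in its time bound.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:digitmachine}, some digit machine decides $S$ on cells $0,\dots,\ell$ for all $N$ above a threshold $N_0$.
Lemma~\ref{lem:simulation} turns it into a system that satisfies the hypothesis of Lemma~\ref{lem:addition} with $C=b^2$.
Hence, a subtractive system accepts exactly the elements of $S$, and Lemma~\ref{lem:arena} provides $\aut_S$.

The base $b$ and the automatic sets depend only on $c$.
The threshold $N_0$ can be computed from the explicit time and space bounds in Section~\ref{subsec:memory}, and the elements of $S$ up to any given bound are found by running the machine.
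All remaining steps are effective.
\end{proof}

For instance, the theorem applies to every set decidable in polynomial time, such as the squares, and, by trial division, to the primes.
Some restriction on $S$ is unavoidable: by Proposition~\ref{prop:parity}, every one-parameter spectrum is decidable in time $2^{\mathcal{O}(n)}$.

\begin{corollary}
\label{cor:exptime}
There is one elementary arena $\aut^*$ such that deciding, given $N$ in binary, whether the controller wins $(\aut^*,\win_N)$ is EXPTIME-complete.
Moreover, for every $0<c<1$, there is an elementary arena on which this problem is not decidable in time $\mathcal{O}(N^c)$.
\end{corollary}

\begin{proof}
Membership follows from Proposition~\ref{prop:parity}.
For hardness, let $L\subseteq\{0,1\}^*$ be EXPTIME-complete and decidable in time $\mathcal{O}(2^{|w|^k})$.
Let $S$ consist of the numbers with binary notation $1\,0^{2|w|^k}\,1\,w$, where $w\in L$.
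Then, $L$ reduces to $S$ in logarithmic space, and $S$ is decidable in time $\mathcal{O}(2^{n/2})$.
Take $\aut^*=\aut_S$.

For the second claim, choose a rational $c'$ with $c<c'<1$.
The time hierarchy theorem~\cite{HS66} gives a language decidable in time $\mathcal{O}(2^{c'n})$ but not in time $\mathcal{O}(2^{cn})$.
Prefix its words with $1$, read them as numbers, and apply Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}
\label{cor:undec}
Given an elementary arena $\aut$, the question whether the controller wins $(\aut,\win_N)$ for some $N\in\Pos$ is $\Sigma^0_1$-complete.
The question whether it wins for all $N\in\Pos$ is $\Pi^0_1$-complete.
\end{corollary}

\begin{proof}
Each value of $N$ can be tested, which gives the upper bounds.
Given a Turing machine $\mathcal{M}$, let $S$ contain the $n$-bit numbers such that $\mathcal{M}$ halts on the empty tape within $n$ steps, for all $n$.
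Both $S$ and its complement are decidable in linear time, with a computable constant.
The set $S$ is nonempty exactly when $\mathcal{M}$ halts, and its complement is $\Pos$ exactly when $\mathcal{M}$ does not halt.
Apply Theorem~\ref{thm:main} with $c=1/2$.
\end{proof}

Theorem~\ref{thm:one} shows that both corollaries use the least possible number of parametric clocks.
With a single one, neither further parameters nor richer formulae make a fixed template hard, and the existence of winning values is decidable.
The environment's choice is also needed for undecidability.
Our results hold in discrete time, where the one-player problem with two clocks and one parameter is decidable~\cite{BO17}.

\begin{remark}
Theorem~\ref{thm:main} also has a version with a \emph{one-clock} arena, in which $x$ and $y$ are external and the objective is still a reachability condition.
In the arena of Lemma~\ref{lem:arena}, use a single clock $z$, reset by every transition.
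Replace the guards $x\ge1$ and $\bar u\ge1$ by $z\ge1$, replace $\bar u=0$ by $z=0$, and drop $u=1$.
Redirect every transition entering $(\alpha,u)$ to a new location $(\alpha,u)'$, from which a transition guarded by $z=0$ leads to $(\alpha,u)$.
The winning condition is $\varphi\Until(\goal\land(x=N\lor y=N))$, where $\varphi$ is the conjunction of
\[
(\alpha,u)\Rightarrow(u>0\land\bar u=0),\qquad
(\alpha,u)'\Rightarrow(x>0\land y>0),\qquad
\wait\Rightarrow(x=1\lor y=1)
\]
over all $\alpha$ and $u$.
The first two implications force the controller to perform exactly the original resets on the way to $(\alpha,u)$, and the third replaces the dropped test.
Resetting a clock on entering $\wait$ or $\goal$ cannot help the controller.
Hence, the winning values of $N$ are unchanged.
\end{remark}

\section{Conclusion and Future Works}
\label{sec:conclusion}
This paper showed that the EXPTIME-hardness of reachability TCGs requires neither a growing arena nor many large constants.
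One fixed two-clock arena and one number in the winning condition suffice.
More generally, every set decidable in time $\mathcal{O}(2^{cn})$, with $c<1$, is the exact set of winning values on some such arena, and the existence of a winning value is undecidable.
When only one clock is compared with parameters, the winning values are effectively Presburger-definable for all CLTLoc winning conditions.

Several questions remain open.
We have not determined the exact class of two-clock spectra, since our bounds leave a gap between time $N^c$, with $c<1$, and time polynomial in $N$.
Our construction also relies on exact timing, and it would be interesting to know what survives when delays are perturbed.
Finally, we do not know whether the representation theorem holds for two-clock turn-based games with deterministic transitions and no invariants, in which the environment cannot be forced to respond at the instant chosen by the controller.

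\end{document}
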